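# Incentivized Exploration between Linear and Exponential Time: A Gap at $K^{3/2}$ and the Growth Rates above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized exploration, a bandit algorithm recommends arms to self-interested agents, and every recommendation must be Bayesian incentive-compatible. We ask how many rounds it takes to sample all $K$ arms when rewards are Bernoulli and the arms have independent priors from a fixed collection. For finite collections with pairwise non-dominance, Sellke and Slivkins proved that the worst-case answer is linear or exponential in $K$, except in one boundary case.

We show that this exception cannot be removed, and we describe what it contains. For every collection, finite or not, the sample complexity is either $\Theta(K)$ or $\Omega(K^{3/2})$. Every exponent from $3/2$ upward is attained by a collection of two priors. Up to factors polynomial in $K$, the growth rates of finite non-dominant collections are exactly the finite maxima of functions $e^{\phi(K)}$ with $\phi$ nonnegative, nondecreasing and concave.

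We also find a conflict between speed and welfare. Suppose half of the priors are uniform on $[0,1]$ and half are uniform on $[0,1/2]$. The fastest way to sample all arms takes $\Theta(K^{3/2})$ rounds. The smallest Bayesian regret of doing so is $\tilde\Theta(K^{4/3})$, and regret $O(K^{4/3})$ requires $\exp(\Omega(K^{1/3}))$ rounds.

## 1 Introduction

A platform learns the quality of a product only from users who try it. Each user wants the product that looks best today, so the platform must persuade some users to try the others. It can do so because it keeps the history private: a user who sees only a recommendation cannot tell whether it reflects good past experience or an experiment.

We use the model of Kremer, Mansour and Perry [8] and Mansour, Slivkins and Syrgkanis [11]. The platform runs a bandit algorithm on $K$ arms. Throughout, rewards are Bernoulli and the mean rewards have independent, commonly known priors. The algorithm must be *Bayesian incentive-compatible* (BIC), meaning that each agent is willing to follow her recommendation.

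Sellke and Slivkins [16] showed that Thompson Sampling is BIC once it has enough samples of each arm. This makes *sample complexity*, the number of rounds needed to sample every arm, a central measure of the price of incentives. To isolate the role of $K$, they fix a collection $\mathcal C$ of priors and consider the worst-case sample complexity $T_{\mathcal C}(K)$ over instances with priors in $\mathcal C$.

Call $\mathcal C$ *regular* if it is finite and satisfies their pairwise non-dominance condition. Let $\Phi$ be the largest prior mean, and let $s_{\min}$ be the smallest upper endpoint of a prior's support. Their dichotomy says that $T_{\mathcal C}(K)$ is linear if $s_{\min}>\Phi$ and exponential if $s_{\min}<\Phi$. It excludes the case $s_{\min}=\Phi$, which we call *critical*.

**Our scope.** We determine how far this dichotomy extends. A simple critical example is the *uniform instance*. It has $K/2$ *incumbents* with priors uniform on $[0,1]$, and $K/2$ *entrants* with priors uniform on $[0,1/2]$. The general bounds of [16] place its sample complexity between $\Omega(K)$ and $\tilde O(K^5)$.

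**Our results: sample complexity.** We prove three theorems about $T_{\mathcal C}(K)$.

- *A gap.* For every collection, with no finiteness or non-dominance assumption, $T_{\mathcal C}(K)$ is $\Theta(K)$ or $\Omega(K^{3/2})$. We characterize when each case occurs (Theorem 5.1).
- *Every larger exponent.* Let $\mathcal C$ be regular and critical. Suppose each prior whose support ends at $\Phi$ has a power-law tail there, and let $a$ be the largest tail exponent. Then $T_{\mathcal C}(K)=\Theta(K^{\max(3,a+1)/2})$ (Theorem 5.2). Hence growth $\Theta(K^\alpha)$ is possible exactly when $\alpha=1$ or $\alpha\ge3/2$. The uniform instance takes $\Theta(K^{3/2})$ rounds.
- *All growth rates, up to polynomial factors.* For every regular collection we compute $\log T_{\mathcal C}(K)$ to within $O(\log K)$. To this accuracy, the functions that arise are exactly the finite maxima of nonnegative, nondecreasing, concave functions (Theorem 5.3). For example, $\exp(K^\beta)$ arises for each $\beta\in(0,1]$.

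**Our results: Bayesian regret.** Sellke and Slivkins remark that their lower bound does not seem to constrain the Bayesian regret incurred while sampling. We obtain such a constraint. Every regular critical collection has instances on which sampling all arms in $T$ rounds costs regret $\Omega(K^{3/2}/\sqrt{\log T})$.

On the uniform instance this is tight for $K^2\le T\le\exp(K^{1/3})$. Without a deadline, the optimal regret on that instance is $K^{4/3}$ up to a factor $O(\log^{1/3}K)$. Every algorithm with polynomially many rounds therefore loses a polynomial factor in regret. Without incentives, $K$ rounds and regret $O(K)$ suffice.

**Our techniques.** The lower bound of [16] treats one arm at a time. Ours adds *congestion*: all entrants rely on the same favorable events, and each round serves only one of them. In the uniform instance, an entrant can beat the incumbents' average only when that average falls below $1/2$. The expected shortfall is of order $K^{-1/2}$, and this is the whole incentive that one round can supply. The first sample of each entrant consumes a constant amount of incentive, so $K^{3/2}$ rounds are needed.

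Our algorithm sorts the histories by how poorly the incumbents have performed. It first explores on the most extreme histories and moves toward typical ones, doubling the probability at each step. On each class of histories, it searches the entrants for one that passes a sequential test. The incentive earned on one class pays for the search on the next. Stopping early gives the tradeoff with regret.

**Prior work.** Hiding exploration within exploitation goes back to [8, 11]. Cohen and Mansour [5] find optimal exploration rates for deterministic rewards with restricted supports. From [16] we take four ideas: comparing an arm with an average of its competitors, starting from an event on which the competitors have failed, growing the exploration probability exponentially, and finishing with a random schedule of compulsory samples. The linear upper bound is theirs, and we reprove it under a weaker hypothesis.

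Our search combines tests of power one [13] with the sequential search used in many-armed bandits [3]. Later work on incentivized exploration treats combinatorial and linear actions [7, 14, 15] or changes the assumptions on the agents [4, 12]. To our knowledge, none of it addresses the critical case or the regret that a deadline forces.

**Open questions.** Our constants depend on $\mathcal C$, and we do not address the dependence on the strength of beliefs. The general formula loses a factor polynomial in $K$. The factor $\log^{1/3}K$ in the regret bound also remains.

**Map of the paper.** Section 3 contains the basic lower bound, and Section 4 the algorithm. Section 5 treats sample complexity, and Section 6 treats regret. Two auxiliary estimates are proved in the appendices.

## 2 Preliminaries

**Problem formulation.** There are $K\ge2$ arms. The mean rewards $\mu_i\in[0,1]$ are drawn independently from known priors. Each play of arm $i$ returns an independent Bernoulli$(\mu_i)$ reward. In round $t$, a possibly randomized algorithm recommends an arm $A_t$, and then observes its reward. The algorithm is BIC if
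$$\mathbb E\big[(\mu_j-\mu_i)\mathbf 1\{A_t=j\}\big]\ge0\qquad\text{for all }t,i,j.\tag{2.1}$$

An *$n$-sampling algorithm* is a BIC algorithm that runs for a deterministic number $T$ of rounds and almost surely plays each arm at least $n$ times. Its *regret* is $\mathbb E\sum_{t\le T}(\max_i\mu_i-\mu_{A_t})$. Let $T_{\mathcal C}(K,n)$ be the supremum of the least such $T$ over all $K$-arm instances with priors in $\mathcal C$. It may be infinite. We omit $n$ when $n=1$.

**Collections.** Write $\nu(\mathcal P)$ for the mean of a prior and $s(\mathcal P)$ for the maximum of its support. Let $\Phi=\sup_{\mathcal P\in\mathcal C}\nu(\mathcal P)$. As in [16], $\mathcal C$ is *easy* if
$$\inf_{\mathcal P\in\mathcal C}\mathbb E_{\mathcal P}(\mu-\Phi)_+>0.$$

The collection is *regular* if it is finite and $\Pr_{\mathcal Q}[\mu<\nu(\mathcal P)]>0$ for all $\mathcal P,\mathcal Q\in\mathcal C$, including $\mathcal P=\mathcal Q$. Each of its priors then has positive variance. For a regular collection, let $\nu_{\min}$ and $s_{\min}$ be the smallest values of $\nu(\cdot)$ and $s(\cdot)$. It is *critical* if $s_{\min}=\Phi$.

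**Partial algorithms.** In each round, a *partial algorithm* either names an arm and observes its reward, or passes. Its *slack* in round $t$ is
$$\Lambda_t(j,i)=\mathbb E\big[(\mu_j-\mu_i)\mathbf 1\{j\text{ is named in round }t\}\big].$$
It is *valid* if all slacks are nonnegative.

A valid partial algorithm yields a BIC algorithm. Replace each pass by an arm of largest posterior mean, and ignore the resulting reward. This adds only nonnegative terms to (2.1).

Valid algorithms can be mixed at random. They can also be run one after another, each ignoring the earlier data, so $T_{\mathcal C}(K,n)\le nT_{\mathcal C}(K)$. Finally, $T_{\mathcal C}(K)$ is nondecreasing in $K$: one can simulate an extra arm and pass whenever it is recommended.

**Conventions and tools.** Logarithms are natural. Asymptotic notation hides constants that depend only on $\mathcal C$. We use the lower-tail rate functions
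$$I_{\mathcal Q}(b)=\sup_{\theta\ge0}\big\{-\theta b-\log\mathbb E_{\mathcal Q}e^{-\theta\mu}\big\},\qquad I(b)=\max_{\mathcal Q\in\mathcal C}I_{\mathcal Q}(b),$$
and the following standard facts (see [6]). The function $I_{\mathcal Q}$ is nonincreasing and vanishes exactly when $b\ge\nu(\mathcal Q)$. An average of $m$ independent draws from $\mathcal Q$ is at most $b$ with probability at most $e^{-mI_{\mathcal Q}(b)}$. For $b\le\nu(\mathcal Q)$, the function $I_{\mathcal Q}$ agrees with the Legendre transform of the log-moment generating function. That transform is real-analytic in the interior of the convex hull of the support.

## 3 A Lower Bound via Congestion

Consider an instance with a set $S$ of $k$ arms with prior $\mathcal P$, and a disjoint set $U$ of $m$ arms with prior $\mathcal Q$. Put $\Delta=\nu(\mathcal Q)-\nu(\mathcal P)$ and $\bar\mu=\frac1m\sum_{i\in U}\mu_i$. Let $n_j$ be the number of plays of arm $j$.

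**Lemma 3.1.** *Every $n$-sampling algorithm with $T$ rounds satisfies*
$$nk\Delta\;\le\;\mathbb E\sum_{j\in S}(n_j-n)(\mu_j-\bar\mu)\;\le\;T\cdot\mathbb E\Big(\max_{j\in S}\mu_j-\bar\mu\Big)_+.\tag{3.1}$$

*Proof.* Average (2.1) over $i\in U$, and sum over all rounds and all $j\in S$. This gives $\mathbb E\sum_{j\in S}n_j(\mu_j-\bar\mu)\ge0$. Since $\mathbb E[\mu_j-\bar\mu]=-\Delta$, the first inequality follows. The second holds because the numbers $n_j-n$ are nonnegative and sum to at most $T$. ∎

The case $k=n=1$ is the argument of [16].

**Corollary 3.2.** *For every $y\ge\nu(\mathcal Q)$, such an algorithm has*
$$T\ge\frac{nk\Delta}{k\,\mathbb E_{\mathcal P}(\mu-y)_++y-\nu(\mathcal Q)+1/(4\sqrt m)}.$$

*Proof.* We have
$$\Big(\max_{j\in S}\mu_j-\bar\mu\Big)_+\le\sum_{j\in S}(\mu_j-y)_++\big(y-\nu(\mathcal Q)\big)+\big(\nu(\mathcal Q)-\bar\mu\big)_+.$$
The last term has expectation $\frac12\mathbb E|\bar\mu-\nu(\mathcal Q)|\le1/(4\sqrt m)$. ∎

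**Remark 3.3.** Congestion also matters away from the boundary. Let $\mathcal Q$ be uniform on $\{0,1\}$ and $\mathcal P$ be uniform on $\{0,\frac12+3\delta\}$, with $K^{-1/2}\le\delta\le1/12$. This pair is $\delta$-easy and $\delta$-non-dominant in the sense of [16]. Taking $k=m=K/2$ and $y=\frac12+3\delta$ gives $T=\Omega(nK/\delta)$, with an absolute constant. So in this range, the first term of their upper bound $\tilde O(nK/\delta+K/\delta^4)$ is optimal up to logarithms.

## 4 Collecting Samples via a Relay

Fix a set $S$ of $k$ arms with a common prior $\mathcal P$, of mean $\nu$ and variance $\sigma^2>0$. Suppose a valid partial algorithm has been run and has named no arm in $S$. A *cohort* is an event determined by its history and by independent coins. Cohorts and the means outside $S$ are jointly independent of the arms in $S$.

**The search.** A *search* has parameters $h,x\in(0,1]$ and an integer $w\in[1,k]$. It draws a uniformly random list of $w$ distinct arms from $S$, and plays them in that order. It drops the current arm as soon as its number of plays $n$ and its total reward $X_n$ satisfy
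$$X_n\le nh-\sqrt{n\log(2n)}.$$
After dropping the last arm, it passes forever.

The search *fits* a cohort $E$ if
$$\mathbb E[\mu_i\mid E]\le h-2x\ \text{ for all }i\notin S,\qquad\text{and}\qquad\nu+\frac{w-1}{k-1}\le h-2x.\tag{4.1}$$
Here $0/0$ is read as $0$. With $Z=h-\mu$ and $\mu\sim\mathcal P$, define its *gain* and *cost* by
$$g=\frac x3\min\{1,\,w\,\mathcal P[h,1]\},\qquad c=C_0\,w\,\mathbb E\Big[\frac{\log(2/Z)}Z\,\mathbf 1\{Z>x\}\Big],$$
where $C_0$ is a large absolute constant. In particular, $c\le C_0wx^{-1}\log(2/x)$.

**Lemma 4.1.** *For each search there are numbers $d_1,d_2,\ldots\ge0$ with $\sum_td_t\le c$ and the following property. If the search fits $E$ and is run on $E$, then its $t$-th step contributes at least $\Pr[E](g-d_t)/k$ to the slack of every pair $(j,i)$ with $j\in S$ and $i\ne j$.*

*Proof.* Suppose an arm has $\mu\ge h$. By Hoeffding's inequality, it is dropped with probability at most $\sum_n(2n)^{-2}<1/2$. So the search continues forever with probability at least
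$$1-\big(1-\tfrac12\mathcal P[h,1]\big)^w\ge g/x.$$

Now suppose $\mu=h-z$ with $z>0$. Once $n$ exceeds a large multiple of $z^{-2}\log(2/z)$, we have $\sqrt{n\log(2n)}\le nz/2$. The arm then survives $n$ plays with probability at most $e^{-nz^2/2}$. Its expected number of plays is therefore $O(z^{-2}\log(2/z))$.

Let $J_t$ be the arm named at step $t$, with $J_t=\bot$ for a pass. Set
$$d_t=\mathbb E\big[(h-x-\mu_{J_t})_+\mathbf 1\{J_t\ne\bot\}\big].$$
Summing the preceding estimate over the listed arms gives $\sum_td_t\le c$. Also,
$$\mathbb E\big[(\mu_{J_t}-(h-2x))\mathbf 1\{J_t\ne\bot\}\big]\ge x\Pr[J_t\ne\bot]-d_t\ge g-d_t.\tag{4.2}$$

We claim that $\mathbb E[\mu_i\mid E,J_t=j]\le h-2x$ for all $i\ne j$. For $i\notin S$, this follows from independence and (4.1). For $i\in S$, symmetry shows that $i$ is on the list with conditional probability $(w-1)/(k-1)$. If it is not on the list, its conditional mean is $\nu$. So the claim again follows from (4.1).

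Finally, by symmetry, each $j\in S$ accounts for a $1/k$ share of the left side of (4.2). ∎

**The relay.** We start each search at a random time, which spreads its cost over many rounds. The gain of the preceding search covers this cost.

**Lemma 4.2.** *Let $E_v,E_{v-1},\ldots,E_u$ be disjoint cohorts, where $u<v$ and $0<\Pr[E_\ell]\le2\Pr[E_{\ell+1}]$. Suppose $\mathbb E[\mu_i\mid E_v]\le\nu$ for all $i\notin S$. For $u\le\ell<v$, suppose a search with gain $g_\ell>0$ and cost $c_\ell$ fits $E_\ell$. Put $g_v=\sigma^2$.*

*Then there is a valid continuation that names only arms in $S$ and lasts at most*
$$1+\sum_{\ell=u}^{v-1}\big(1+2c_\ell/g_{\ell+1}\big)$$
*rounds. In its last round, the slack of $(j,i)$ is at least $\Pr[E_u]g_u/k$ for all $j\in S$ and $i\ne j$.*

*Proof.* Write $G_\ell=\Pr[E_\ell]g_\ell/k$.

On $E_v$, name a uniformly random arm of $S$ in the first round. If its reward is $1$, name it forever, and otherwise pass forever. The contribution to each slack is nonnegative in the first round. In every later round it is at least $\Pr[E_v]\,\mathbb E_{\mathcal P}[\mu(\mu-\nu)]/k=G_v$.

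The first round is followed by phases $\ell=v-1,\ldots,u$, of lengths $\tau_\ell=1+\lfloor2c_\ell/g_{\ell+1}\rfloor$. On $E_\ell$, start its search in a uniformly random round of phase $\ell$, and continue it through all later phases. In all other cases, pass.

By Lemma 4.1, in any round, cohort $E_\ell$ contributes at least
$$G_\ell\cdot\Pr[\text{its starting round has arrived}]-\frac{\Pr[E_\ell]\,c_\ell}{k\tau_\ell}.$$
The subtracted term is at most $G_{\ell+1}$. Thus the contribution is zero before phase $\ell$ and at least $-G_{\ell+1}$ during it. From the last round of that phase onward, it is at least $G_\ell-G_{\ell+1}$. These bounds telescope. Their sum is at least $0$ in every round, and at least $G_u$ in the last. ∎

**The sweep.** The next step does not need the arms of $S$ to share a prior.

**Lemma 4.3.** *Suppose the last round of a valid partial algorithm names only arms in $S$, and has slack at least $\lambda/k>0$ for all $j\in S$ and $i\ne j$. Then a valid continuation of $D=k+\lceil k/\lambda\rceil$ rounds names every arm of $S$.*

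*Proof.* Assign the arms of $S$ to distinct rounds, uniformly at random. Name each arm in its assigned round. In the other rounds, repeat the last decision of the original algorithm. For $j\in S$ and $i\ne j$, the slack is at least $(1-k/D)\lambda/k-1/D\ge0$. ∎

**Putting the pieces together.** Let $\mathcal C$ be regular. Group the arms by prior into $r\le|\mathcal C|$ groups, in nonincreasing order of prior mean. For the first group, it is valid to name each arm once.

To sample a later group $S$, first run the partial algorithm for the earlier groups $N$ times. For an earlier arm $i$, let $\tilde\mu_i$ be the posterior mean given its first $N$ samples. Average the $\tilde\mu_i$ within each earlier group, and let $B$ be the largest of these averages. Put $p(b)=\Pr[B\le b]$.

By randomizing at the atoms of $B$, construct a uniform variable $V\in[0,1]$ such that $V\le p(b)$ implies $B\le b$. For integers $0\le u<v$, use the cohorts
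$$E_v=\{V\le2^{-v}\},\qquad E_\ell=\{2^{-\ell-1}<V\le2^{-\ell}\}\quad(u\le\ell<v).$$

These events are symmetric within each group. Hence $\mathbb E[\mu_i\mid E_\ell]\le\mathbb E[B\mid E_\ell]$ for every earlier arm $i$. Arms in later groups have conditional mean at most $\nu$. Lemmas 4.2 and 4.3 now give the following.

**Corollary 4.4.** *Suppose $p(\nu)\ge2^{-v}$. For $u\le\ell<v$, suppose the search $(h_\ell,x_\ell,w_\ell)$ has positive gain and satisfies*
$$p(h_\ell-2x_\ell)\ge2^{-\ell},\qquad\nu+\frac{w_\ell-1}{k-1}\le h_\ell-2x_\ell.$$
*Then $S$ can be sampled in a further*
$$O\Big(k+v+\sum_{\ell=u}^{v-1}\frac{c_\ell}{g_{\ell+1}}+\frac{2^uk}{g_u}\Big)\tag{4.3}$$
*rounds.*

If every group needs at most $T'\ge K$ further rounds, the whole algorithm takes at most $rN^{r-1}T'$ rounds. The required estimates of $p$ are proved in Appendix A.

**Lemma 4.5.** *Let $\mathcal C$ be regular.*

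*(a) For suitable constants $N,C,c_0>0$, we have $p(\nu)\ge e^{-CK}$, and $p(\Phi-y)\ge e^{-C(1+Ky^2)}$ for $0<y\le c_0$.*

*(b) If $N=K^4$ and $K$ is large enough, then $p(b-2/K)\ge K^{-O(1)}e^{-KI(b)}$ uniformly over $b\in[\nu_{\min},1]$.*

## 5 Dependence on the Number of Arms

### 5.1 The gap

**Theorem 5.1.** *Let $\mathcal C$ be any nonempty collection of priors on $[0,1]$. Then $T_{\mathcal C}(K)=\Theta(K)$ if either*

*(i) all priors in $\mathcal C$ have the same mean, or*

*(ii) $\mathcal C$ is easy and $T_{\mathcal C}(2)<\infty$.*

*In every other case, $T_{\mathcal C}(K)=\Omega(K^{3/2})$, where infinite values are allowed.*

*Proof.* Always $T_{\mathcal C}(K)\ge K$. In case (i), playing the arms in order is BIC. If $T_{\mathcal C}(2)=\infty$, then all $T_{\mathcal C}(K)$ are infinite. So assume that the means are not all equal and that $N=T_{\mathcal C}(2)<\infty$.

We first show that
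$$\mathbb E_{\mathcal Q}\big[(\mu-\nu(\mathcal P))(1-\mu)^N\big]\le0\qquad\text{for all }\mathcal P,\mathcal Q\in\mathcal C.\tag{5.1}$$
This is trivial if $\mathcal Q$ is a point mass at $1$. Otherwise, let $z_n$ be the posterior mean under $\mathcal Q$ after $n$ zero rewards. By monotonicity of likelihood ratios, $z_n$ is nonincreasing, and it is the lowest possible posterior mean after $n$ samples.

Take a sampling algorithm with at most $N$ rounds for the instance $(\mathcal Q,\mathcal P)$. Let $t$ be the first round in which arm 2 is recommended with positive probability. Given that recommendation, arm 2 has conditional mean $\nu(\mathcal P)$, and arm 1 has conditional mean at least $z_{t-1}\ge z_N$. So BIC implies $z_N\le\nu(\mathcal P)$, which is (5.1).

*Suppose $\mathcal C$ is not easy.* We claim that for some $\Delta_0>0$, there are priors with mean at most $\Phi-\Delta_0$ for which $\mathbb E(\mu-\Phi)_+$ is arbitrarily small.

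If $\Phi=1$, any prior of mean below $1$ will do. If $\Phi<1$, take a sequence of priors with $\mathbb E(\mu-\Phi)_+\to0$. Suppose their means tend to $\Phi$ along a subsequence. Then $\mathbb E|\mu-\Phi|\to0$ along it. Fix $\mathcal P$ with $\nu(\mathcal P)<\Phi$, and let $\mathcal Q$ run through the subsequence in (5.1). In the limit, $(\Phi-\nu(\mathcal P))(1-\Phi)^N\le0$, a contradiction. This proves the claim.

Apply Corollary 3.2 with $k=\lfloor K/2\rfloor$, $m=K-k$ and $y=\Phi$. Let $\mathcal P$ run through the priors in the claim, and let $\nu(\mathcal Q)\to\Phi$. We obtain $T_{\mathcal C}(K)\ge4\Delta_0k\sqrt m$.

*Suppose $\mathcal C$ is easy.* Let $\delta=\inf_{\mathcal P}\mathbb E_{\mathcal P}(\mu-\Phi)_+>0$. Then $\Phi\le1-\delta$. Every prior has variance at least $\delta^2$, and has mass at least $\delta/2$ on $[\Phi+\delta/2,1]$.

Fix a target arm $j$, with prior mean $\nu$. Name an arm of largest posterior mean for as long as all rewards have been zero and some posterior mean exceeds $\nu$. Break ties by index. This is valid, and it never names $j$. By (5.1), it names each other arm at most $N$ times.

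Let $E$ be the event that all these rewards are zero. Jensen's inequality gives $\Pr[E]\ge\delta^{KN}$. Moreover, $\mathbb E[\mu_i\mid E]\le\nu$ for all $i\ne j$.

Draw an independent uniform $V$, and choose $2\le v=O(K)$ with $2^{-v}\le\delta^{KN}$. Apply Lemma 4.2 with $S=\{j\}$ and
$$E_v=E\cap\{V>1/2\},\qquad E_\ell=\{2^{-\ell-1}<V\le2^{-\ell}\}\quad(1\le\ell<v).$$
The search $(\Phi+\delta/2,\,\delta/4,\,1)$ fits each $E_\ell$ with $\ell<v$. It has gain $\Omega(1)$ and cost $O(1)$. So after $O(K)$ rounds, arm $j$ has slack $\Omega(1)$ against every other arm.

Add initial passes so that the length is the same for all targets, and choose the target uniformly at random. Every arm now has final slack $\Omega(1/K)$. Lemma 4.3, applied to the set of all arms, finishes in $O(K)$ more rounds. ∎

### 5.2 Polynomial growth

**Theorem 5.2.** *Let $\mathcal C$ be regular and critical. Suppose each $\mathcal P\in\mathcal C$ with $s(\mathcal P)=\Phi$ satisfies*
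$$\mathcal P[\Phi-y,1]=\Theta\big(y^{a(\mathcal P)}\big)\quad\text{as }y\downarrow0$$
*for some $a(\mathcal P)\ge0$. Let $a$ be the largest of these exponents. Then, uniformly in $n\ge1$,*
$$T_{\mathcal C}(K,n)=\Theta\big(nK^{\max(3,\,a+1)/2}\big).$$

For an example with any given $a>0$, take the uniform prior on $[0,1]$ and the law of $X/2$, where $X\sim\mathrm{Beta}(1,a)$. These pairs attain every exponent in $[3/2,\infty)$. The case $a=1$ gives the priors of the uniform instance.

*Proof.* **Lower bound.** Take $\mathcal Q$ with mean $\Phi$, and take $\mathcal P$ with $s(\mathcal P)=\Phi$ and $a(\mathcal P)=a$. Then $\Delta>0$. Corollary 3.2 with $k=\lfloor K/2\rfloor$, $m=K-k$ and $y=\Phi$ gives $\Omega(nK^{3/2})$.

Next take $k=1$ and $m=K-1$, and put $Y=(\Phi-\bar\mu)_+$. By Hoeffding's inequality,
$$\mathbb E(\mu_j-\bar\mu)_+\le\mathbb E\big[Y\cdot\mathcal P[\Phi-Y,1]\big]=O(\mathbb EY^{a+1})=O(K^{-(a+1)/2}).$$
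Lemma 3.1 gives $\Omega(nK^{(a+1)/2})$.

**Upper bound.** It suffices to treat $n=1$. We use the constant $N$ from Lemma 4.5(a), so it suffices to bound (4.3) for each group. By that lemma, there are positive integer constants $\ell_*<C_1$ with the following property. For $v=C_1K$ and every sufficiently small constant $\eta>0$,
$$p(\nu)\ge2^{-v},\qquad p(\Phi-3y_\ell)\ge2^{-\ell}\quad(\ell_*\le\ell\le v),\qquad\text{where }y_\ell=\eta\sqrt{\ell/K}.$$
Take $u=\ell_*$, and let $\mathcal P$ be the prior of the current group.

If $s(\mathcal P)>\Phi$, use the same search on every cohort, with $h=(s(\mathcal P)+\Phi)/2$, $x=(h-\Phi)/2$ and $w=1$. Its gain and cost are constants, so (4.3) is $O(K)$.

Otherwise $s(\mathcal P)=\Phi$. For the rest of the proof, write $a$ for $a(\mathcal P)$. Put $\kappa=(\Phi-\nu)/2$, and take $\eta$ small enough that $3y_v\le\kappa$. Use the searches
$$h_\ell=\Phi-y_\ell,\qquad x_\ell=y_\ell,\qquad w_\ell=\max\big\{1,\lfloor\min(\kappa k,\,y_\ell^{-a})\rfloor\big\}.$$
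Since $(w_\ell-1)/(k-1)\le\kappa$, they satisfy the conditions of Corollary 4.4. We have
$$w_\ell=\Theta\big(\min(k,y_\ell^{-a})\big),\qquad g_\ell=\Omega\big(w_\ell\,y_\ell^{a+1}\big).$$

To bound the cost, note that $Z=h_\ell-\mu$ satisfies $\Pr[Z\le y]=O(y^a)$ for $y\ge y_\ell$. Splitting the range of $Z$ into dyadic intervals gives
$$\frac{c_\ell}{w_\ell}=O\Big(\sum_{i\ge0:\ 2^iy_\ell\le1}(2^iy_\ell)^{a-1}\log\frac2{2^iy_\ell}\Big)=\begin{cases}O(1),&a>1,\\ O(y_\ell^{a-1}\log^2K),&a\le1.\end{cases}$$

Consecutive values of $w_\ell$, and of $y_\ell$, differ by bounded factors. Also $c_{v-1}/g_v=O(1)$, because $y_{v-1}=\Theta(1)$. Therefore
$$\sum_{\ell=u}^{v-1}\frac{c_\ell}{g_{\ell+1}}=\begin{cases}O\big(\sum_{\ell\le v}(K/\ell)^{(a+1)/2}\big)=O(K^{(a+1)/2}),&a>1,\\ O\big(\sum_{\ell\le v}(K/\ell)\log^2K\big)=O(K\log^3K),&a\le1.\end{cases}\tag{5.2}$$
Finally, $y_u=\Theta(K^{-1/2})$, so
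$$2^uk/g_u=O\big(k/y_u+y_u^{-a-1}\big)=O\big(K^{3/2}+K^{(a+1)/2}\big).\qquad∎$$

### 5.3 All growth rates

For a prior $\mathcal P$ in a regular collection, define
$$\phi_{\mathcal P}(K)=\inf_{b\in[0,1]}\Big\{K\,I(b)+\log\frac1{\mathcal P[b,1]}\Big\}.\tag{5.3}$$
This function is finite, nonnegative, nondecreasing and concave for $K>0$.

**Theorem 5.3.**

*(a) Every regular collection satisfies $\log T_{\mathcal C}(K)=\max_{\mathcal P\in\mathcal C}\phi_{\mathcal P}(K)+O(\log K)$.*

*(b) Let $\phi_1,\ldots,\phi_d:(0,\infty)\to[0,\infty)$ be nondecreasing and concave. Then some regular collection of at most $d+1$ priors satisfies $\log T_{\mathcal C}(K)=\max_i\phi_i(K)+O(\log K)$.*

Part (a) implies that $K^{-1}\log T_{\mathcal C}(K)\to I(s_{\min})$ for regular collections. This identifies the constant in the exponential case of [16]. It also shows that every regular critical collection is subexponential.

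*Proof of (a).* **Lower bound.** Fix $\mathcal P$ and write $s=s(\mathcal P)$. If $s>\Phi$, then $\phi_{\mathcal P}(K)=O(1)$, as $b=\Phi$ shows. So assume $s\le\Phi$.

Each $I_{\mathcal Q}$ agrees, on a left neighborhood of $s$, with a function that is analytic at $s$. If $\nu(\mathcal Q)<s$, that function is zero. Otherwise, regularity places $s$ in the interior of the convex hull of the support of $\mathcal Q$, and the analyticity recalled in Section 2 applies.

Finitely many analytic functions are totally ordered on a small left neighborhood. Hence there are $\mathcal Q\in\mathcal C$ and $0<\varepsilon<s-\nu(\mathcal P)$ with $I=I_{\mathcal Q}$ on $[s-\varepsilon,s]$. Since $I$ is positive below $\Phi$, we have $\nu(\mathcal Q)\ge s>\nu(\mathcal P)$.

Take one arm $j$ with prior $\mathcal P$, and $K-1$ arms with prior $\mathcal Q$. Then
$$\mathbb E(\mu_j-\bar\mu)_+\le\int_0^s\Pr[\bar\mu\le b]\,\mathcal P[b,1]\,db\le\sup_{b\le s}e^{-(K-1)I_{\mathcal Q}(b)}\,\mathcal P[b,1].$$
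For $b\in[s-\varepsilon,s]$, the expression on the right is $O(e^{-\phi_{\mathcal P}(K)})$. For smaller $b$, it is at most a constant times its value at $s-\varepsilon$. Lemma 3.1 gives $T_{\mathcal C}(K)=\Omega(e^{\phi_{\mathcal P}(K)})$.

**Upper bound.** By monotonicity, we may assume that $K$ is large. Take $N=K^4$, and let $\mathcal P$ be the prior of the current group.

Restricting (5.3) to $b\ge(\nu+s(\mathcal P))/2$ changes its value by $O(1)$. Choose $h$ in this range with
$$KI(h)+\log(1/F)\le\phi_{\mathcal P}(K)+O(1),\qquad\text{where }F=\mathcal P[h,1].$$
Use the search $(h,1/K,1)$ on every cohort. Its gain is $F/(3K)$, and its cost is $O(K\log K)$.

By Lemma 4.5(b), Corollary 4.4 applies with $2^u\le K^{O(1)}e^{KI(h)}$ and $v=O(K)$. So (4.3) is at most $K^{O(1)}e^{KI(h)}/F\le K^{O(1)}e^{\phi_{\mathcal P}(K)}$. The recursion over groups costs a further factor $rN^{r-1}=K^{O(1)}$. ∎

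*Proof of (b).* Let $\mathcal Q$ put mass $\varepsilon$ at each of $0$ and $1$, and the remaining mass at $1/2$. As $\varepsilon\to0$, the number $y_1=I_{\mathcal Q}(1/4)$ tends to infinity. Choose $\varepsilon$ so that $y_1$ exceeds the right derivative of every $\phi_i$ at $1$. The function $I_{\mathcal Q}$ maps $[1/4,1/2]$ continuously onto $[0,y_1]$.

Define $\psi_i(y)=\sup_{z\ge1}\{\phi_i(z)-zy\}$, allowing the value $+\infty$. This function is nonincreasing and right-continuous, and it is finite at $y_1$. By concavity,
$$\phi_i(K)=\min_{0\le y\le y_1}\{Ky+\psi_i(y)\}\qquad(K\ge1).$$

Let $\mathcal P_i$ have mass $1/2$ at zero and its remaining mass on $[1/4,1/2]$, with
$$\mathcal P_i[b,1]=\tfrac12\exp\big(\psi_i(y_1)-\psi_i(I_{\mathcal Q}(b))\big)\qquad(1/4\le b\le1/2).$$
The right side is nonincreasing and left-continuous in $b$, so this defines a prior.

All these priors have positive means and atoms at zero, so $\mathcal C=\{\mathcal Q,\mathcal P_1,\ldots,\mathcal P_d\}$ is regular. Each $\mathcal P_i$ has mean at most $1/4$, so $I=I_{\mathcal Q}$ on $[1/4,1]$. Values $b<1/4$ improve (5.3) by at most $\log2$. Thus $\phi_{\mathcal P_i}=\phi_i+O(1)$, while $\phi_{\mathcal Q}=O(1)$. Now apply (a). ∎

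## 6 Bayesian Regret of Sampling

The incentive for an entrant comes from rounds in which it beats the incumbents' *average*. In those rounds it is almost always well below the *best* incumbent. Generating the incentive therefore costs welfare.

**Theorem 6.1.** *Let $\mathcal C$ be regular and critical, and let $K\ge4$. Take $\lfloor K/2\rfloor$ arms with a prior $\mathcal P$ such that $s(\mathcal P)=\Phi$. Give the other arms a prior $\mathcal Q$ of mean $\Phi$. Every sampling algorithm with $T$ rounds has regret $\Omega(K^{3/2}/\sqrt{\log T})$.*

**Theorem 6.2.** *Consider the uniform instance, with $K$ even and large enough.*

*(a) For $K^2\le T\le\exp(K^{1/3})$, the optimal regret of a sampling algorithm with at most $T$ rounds is $\Theta(K^{3/2}/\sqrt{\log T})$. In particular, regret $O(K^{4/3})$ is achievable.*

*(b) Every sampling algorithm, however long it runs, has regret $\Omega(K^{4/3}/\log^{1/3}K)$.*

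By Theorem 6.1, regret $O(K^{4/3})$ on this instance requires $\exp(\Omega(K^{1/3}))$ rounds.

### 6.1 Proofs

*Proof of Theorem 6.1.* Use the notation of Section 3. Put $M=\sum_{j\in S}n_j\in[k,T]$ and $Y=\Phi-\bar\mu$. Since $\mu_j\le\Phi$ for $j\in S$ and $\mathbb EY=0$, inequality (3.1) gives $k\Delta\le\mathbb E[MY]$.

Apply Jensen's inequality to the probability measure with density $M/\mathbb EM$, and then apply Hoeffding's lemma. For $\theta>0$,
$$\theta\,\frac{\mathbb E[MY]}{\mathbb EM}\le\log\frac{\mathbb E[Me^{\theta Y}]}{\mathbb EM}\le\log T+\frac{\theta^2}{8m}.$$
Optimizing over $\theta$ gives $\mathbb EM\ge k\Delta\sqrt{2m/\log T}$.

Choose $\gamma>0$ with $q=\mathcal Q[\Phi+\gamma,1]>0$. Outside an event of probability $(1-q)^m$, each play in $S$ loses at least $\gamma$. So the regret is at least $\gamma(\mathbb EM-T(1-q)^m)$.

If $T(1-q)^m\le1$, this is at least $\gamma\,\mathbb EM/2$, as required. Otherwise $\log T=\Omega(K)$, and it suffices that one play of each arm in $S$ already costs regret $k\Delta$. ∎

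*Proof of Theorem 6.2(a).* The lower bound is Theorem 6.1. For the upper bound, run the algorithm from Theorem 5.2, but end the relay at cohort $u=\lfloor\frac14\log T\rfloor$. By (5.2), everything before the sweep takes $O(K\log^3K)$ rounds.

Here $a=1$ and $w_u=\Theta(1/y_u)$, so $g_u=\Omega(\sqrt{u/K})$. The sweep therefore has length $D=O(2^uK^{3/2}/\sqrt u)$, and the total length is at most $T$.

Let $H$ be the event that the relay passes in its last round. Then $\Pr[H^c]\le2^{-u}\le1/10$. The expected number of sweep rounds in which an arm is named is at most
$$k+2^{-u}D=O(K^{3/2}/\sqrt u).$$
It remains to replace the passes in the sweep by a rule that is BIC and has low regret.

By Lemma B.1, there is a bandit algorithm on the $m=K/2$ incumbents whose Bayesian regret over $D$ steps, against the best incumbent, is at most some $R_0=O(K\log D+\log^2D)$. Make it symmetric by relabeling the incumbents at random.

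Our rule starts this algorithm at a step chosen uniformly from $\{1,\ldots,\lceil20R_0\rceil\}$. Before that step, it plays an incumbent with the largest $\tilde\mu_i$, breaking ties at random. For large $K$, both this incumbent and the best incumbent have expected mean reward at least $2/3$.

Let $i_t$ be the arm chosen at step $t$ of the rule. We define it also outside $H$, by a hypothetical run. Averaging over the starting step gives
$$\mathbb E\mu_{i_t}\ge\frac23-\frac{R_0}{\lceil20R_0\rceil}>\frac35.$$

On $H$, run the rule in the unassigned rounds of the sweep. The assignment is independent of everything else, so we may condition on it. For each entrant $j$,
$$\mathbb E[(\mu_{i_t}-\bar\mu)\mathbf 1_H]\ge\tfrac35-\tfrac12-\Pr[H^c]\ge0,\qquad\mathbb E[(\mu_{i_t}-\mu_j)\mathbf 1_H]\ge\tfrac35-\tfrac14-\Pr[H^c]\ge0.$$
The construction is symmetric in the incumbents. So these two inequalities imply (2.1) for every recommended incumbent, against the other incumbents and against the entrants respectively. The slacks of the entrants do not change.

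The rule has regret $O(R_0)$ against the best incumbent. The possibility that an entrant is the best arm adds at most $D2^{-m}=o(1)$. The total regret is
$$O\big(K\log^3K+K^{3/2}/\sqrt{\log T}+K\log T+\log^2T\big).$$
The second term dominates when $\log T\le K^{1/3}$. ∎

*Proof of Theorem 6.2(b).* Let the algorithm have $T$ rounds and regret $R$. We may assume $R\le K^2$. By Theorem 6.1, we may also assume $T\ge K^{10}$. We use the usual change-of-measure argument (compare [9]), keeping track of $K$.

Fix an incumbent $i$. With probability $\Omega(1)$, the largest mean among the other incumbents lies in $[3/4,\,1-3/m]$. Condition on this event. Let $P_0$ and $P_1$ be the laws of the history under the further conditions
$$\mu_i\in[1/4,\,1/2]\qquad\text{and}\qquad\mu_i\in[1-2/m,\,1-1/m],$$
respectively. The two conditioning events have prior probabilities $\Omega(1)$ and $\Omega(1/K)$.

Couple the two cases so that all other means agree. For means in these two intervals, the KL divergence from the first Bernoulli law to the second is at most $\log m$. Convexity and the chain rule give $\mathrm{KL}(P_0\|P_1)\le\mathbb E_0[n_i]\log m$. The Bretagnolle–Huber inequality [10, Theorem 14.2] then gives
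$$P_0[n_i\ge T/2]+P_1[n_i<T/2]\ge\tfrac12\exp\big(-\mathbb E_0[n_i]\log m\big).$$

Under $P_0$, each play of $i$ loses at least $1/4$. Under $P_1$, each play of another arm loses at least $1/m$. The left side is therefore $O(K^2R/T)=O(T^{-1/2})$, and so $\mathbb E_0[n_i]=\Omega(\log T/\log K)$.

Plays of arm $i$ contribute $\Omega(\mathbb E_0[n_i])$ to the regret. Summing over the incumbents gives $R=\Omega(K\log T/\log K)$. Multiplying this by the square of the bound in Theorem 6.1 gives $R^3=\Omega(K^4/\log K)$. ∎

## References

[1] J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410(19), 2009.

[2] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics* 31(4), 1960.

[3] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics* 25(5), 1997.

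[4] D. Chakarov, L. Cohen, and N. Srebro. On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300, 2026.

[5] L. Cohen and Y. Mansour. Optimal algorithm for Bayesian incentive-compatible exploration. *ACM EC*, 2019.

[6] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[7] X. Hu, D. Ngo, A. Slivkins, and Z. S. Wu. Incentivizing combinatorial bandit exploration. *NeurIPS*, 2022.

[8] I. Kremer, Y. Mansour, and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy* 122(5), 2014.

[9] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15(3), 1987.

[10] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research* 68(4), 2020.

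[12] R. Ramalingam, O. Bastani, and A. Roth. Prior-agnostic incentive-compatible exploration. arXiv:2602.20465, 2026.

[13] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41(5), 1970.

[14] B. Schiffer and M. Sellke. Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685, 2025.

[15] M. Sellke. Incentivizing exploration with linear contexts and combinatorial actions. *ICML*, 2023.

[16] M. Sellke and A. Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *ACM EC*, 2021. Full version: arXiv:2002.00558.

## A Lower Tails: Proof of Lemma 4.5

The variables $\tilde\mu_i$ are independent, and they are identically distributed within each group.

**Part (a).** As $N\to\infty$, the posterior mean after $N$ zeros tends to the minimum of the prior's support. By regularity, this minimum is below $\nu_{\min}$. So for a suitable constant $N$, each $\tilde\mu_i$ is below $\nu_{\min}$ with probability $\Omega(1)$. This gives $p(\nu)\ge e^{-O(K)}$.

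Each $\tilde\mu_i$ is nonconstant and has mean at most $\Phi$. Hence there is $c_0\in(0,1)$ with the following property. For every $n\ge1$, the average of $n$ variables $\tilde\mu_i$ from one group is at most $\Phi-c_0/\sqrt n$ with probability at least $c_0$. For large $n$, this follows from the central limit theorem. For the finitely many other $n$, it follows from the preceding paragraph.

Given $0<y\le c_0$, split each group into as few blocks as possible of size at most $\lfloor c_0^2/y^2\rfloor$. There are at most $r+2Ky^2/c_0^2$ blocks in total. Each block independently has average at most $\Phi-y$ with probability at least $c_0$. If all of them do, then $B\le\Phi-y$. ∎

**Part (b).** It suffices to show that a group of size $m\le K$ with prior $\mathcal Q$ satisfies
$$\Pr\Big[\frac1m\sum_i\tilde\mu_i\le b-\frac2K\Big]=\Omega\big(K^{-1/2}e^{-mI_{\mathcal Q}(b)}\big).\tag{A.1}$$
The lemma follows by multiplying over the groups. We may replace $b$ by $\min(b,\nu(\mathcal Q))$. The argument is an exponential tilting in the style of [2].

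The posterior mean has no larger mean squared error than the empirical mean. Therefore
$$\mathbb E|\tilde\mu_i-\mu_i|\le\frac1{2\sqrt N}=\frac1{2K^2}.$$

Tilt each $\mu_i$ by a density proportional to $e^{-\theta\mu_i}$, with $\theta\ge0$ chosen so that its mean becomes $b$. Keep the law of the samples given the means unchanged. By regularity, $\theta$ is bounded uniformly over $b\in[\nu_{\min},\nu(\mathcal Q)]$. So the tilting densities are bounded above and below, and the tilted variances are bounded below.

By the Berry–Esseen theorem, there are constants $A$ and $m_0$ such that, for $m\ge m_0$, the event
$$mb-A\le\sum_i\mu_i\le mb-3$$
has tilted probability at least $m^{-1/2}$. By Markov's inequality, the event $\sum_i|\tilde\mu_i-\mu_i|\le1$ fails with tilted probability $O(1/K)$. So for large $K$, both events hold with tilted probability at least $\frac12K^{-1/2}$.

On their intersection, $\sum_i\tilde\mu_i\le mb-2$. There, the density of the original law with respect to the tilted law is
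$$\exp\Big(\theta\sum_i\mu_i+m\log\mathbb E_{\mathcal Q}e^{-\theta\mu}\Big)\ge e^{-\theta A}e^{-mI_{\mathcal Q}(b)}.$$
This proves (A.1) for $m\ge m_0$.

For $m<m_0$, choose a constant $\varepsilon>0$ with $\mathcal Q[0,\nu_{\min}-2\varepsilon]>0$. For large $K$, each $\tilde\mu_i$ is at most $\nu_{\min}-\varepsilon\le b-2/K$ with probability $\Omega(1)$. So the probability in (A.1) is $\Omega(1)$. ∎

## B Regret among the Incumbents

**Lemma B.1.** *For $m\ge2$ arms with independent uniform priors on $[0,1]$, and $D\ge m$, some bandit algorithm has Bayesian regret $O(m\log D+\log^2D)$ over $D$ rounds.*

*Proof.* Consider any bandit instance with rewards in $[0,1]$, gaps $\Delta_i$ and reward variances $\sigma_i^2$. Audibert, Munos and Szepesvári [1] prove that UCB-V has expected regret at most
$$O(\log D)\sum_{i:\,\Delta_i>0}\big(1+\sigma_i^2/\Delta_i\big),$$
with an absolute constant.

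Put $y_i=1-\max_{j\ne i}\mu_j$. For a suboptimal Bernoulli arm, $\sigma_i^2\le1-\mu_i=\Delta_i+y_i$. Since regret never exceeds $D$, it is at most
$$O(\log D)\Big(m+\sum_{i:\,\Delta_i>0}\min\{D,\,y_i/\Delta_i\}\Big).$$

Given the other means, a positive gap $\Delta_i$ has density at most $1$. So the $i$-th summand has conditional expectation at most $y_i(1+\log(D/y_i))$. This function is concave in $y_i$, and $\mathbb Ey_i=1/m$. Hence the sum has expectation at most $1+\log(Dm)=O(\log D)$. ∎
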